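# Identification of a weakly singular relaxation kernel using two boundary measurements when the initial temperature is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a slab with thermal memory whose relaxation kernel and initial temperature are both unknown. The ends are held at temperature zero, and the flux through each end is recorded on $(0,T)$. Let the kernel be of positive type and unbounded at $t=0$, and let the initial temperature be Hölder continuous and nonzero at one end at least. We prove that, however small $T$ is, *the two records determine the initial temperature and the kernel on $(0,T)$, unless they are equal or opposite.* No smoothness or parametric form of the kernel is assumed. The statement fails for bounded kernels, for a single record, and for equal or opposite records. For sums of Abel kernels we also treat square integrable temperatures. Apart from symmetries and sine polynomials, the ambiguities are then exactly certain dilations and a family governed by Pell equations.

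## 1 Introduction

Heat conduction with memory in a homogeneous slab is governed by

$$\theta'(x,t)=\int_0^t N(t-s)\theta_{xx}(x,s)\,ds,\qquad 0<x<\pi,\quad t>0. \tag{1.1}$$

This is the energy balance $\theta'=-q_x$ for the flux

$$q(x,t)=-\int_0^t N(t-s)\theta_x(x,s)\,ds. \tag{1.2}$$

The same model is used in viscoelasticity and non-Fickian diffusion. The *relaxation kernel* $N$ must be found by experiment. It is often singular at $t=0$, the standard example being a sum of Abel kernels,

$$N(t)=\sum_{j=1}^J\alpha_jt^{-\gamma_j},\qquad \alpha_j>0,\quad 0<\gamma_j<1. \tag{1.3}$$

Avdonin and Pandolfi [4] recover such kernels from two experiments. In one the slab starts from an exact ramp, and in the other it is driven by a known boundary temperature. They observe that a prescribed initial temperature is hard to produce. It is also hard to verify, since it lies inside the sample. This raises the following question: *can two boundary measurements identify $N$ when the initial temperature is not known?*

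We take both measurements during one free evolution,

$$\theta(x,0)=\xi(x),\qquad \theta(0,t)=\theta(\pi,t)=0, \tag{1.4}$$

one at each end. There are then two unknown functions of one variable, $N$ and $\xi$, and two measured ones. We show that the answer is yes, even for an arbitrarily short experiment, and that for short experiments this is due to the singularity of the kernel.

**Assumption.** Temperatures are real. Every kernel is *admissible*, that is:

- **a)** $N$ is real and $e^{-\beta t}N(t)\in L^1(0,+\infty)$ for every $\beta>0$;
- **b)** the Laplace transform $\hat N$ maps $\Pi_0=\{\operatorname{Re}\lambda>0\}$ into itself.

An admissible kernel is called *singular* if $\lambda\hat N(\lambda)\to+\infty$ as $\lambda\to+\infty$.

**Remark 1.** The Herglotz representation gives $\hat N(\lambda)=\int_{[0,\infty)}\lambda(\lambda^2+s^2)^{-1}d\mu(s)$ with $\mu\ge0$. Hence $\lambda\hat N(\lambda)$ is nondecreasing on $(0,+\infty)$ and tends to the mass of $\mu$. If the mass is finite, then $N(t)=\int\cos st\,d\mu(s)$ is bounded and the mass equals $N(0)$. So "singular" means precisely "not essentially bounded near $t=0$". All kernels satisfying the Assumption of [4] are singular, and so are admissible kernels with a logarithmic singularity.

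## 2 Comments and references

The usual identification theorems for a general kernel assume that the excitation, including the initial state, is known. This is the case for the Laplace transform method of Janno and von Wolfersdorf [12], for Janno's theorem on weakly singular kernels [10], for Pais's study of fluxes at the ends of a bar [15], and for the linear algorithms of [16, 4]. It is also the case in [3], where the response to a boundary input on $(0,T)$ determines a regular kernel on $(0,T)$. Janno [11] identifies a completely monotone kernel in a generalized fractional diffusion equation with unknown history, but he uses a known source which is switched on during the observation.

Unknown initial states have been treated when the law in time is known up to finitely many parameters. For classical equations see Suzuki and Murayama [19] and Feizmohammadi [7]. The closest result is that of Jing and Yamamoto [14]. They determine the order of a fractional diffusion-wave equation, together with a potential, Robin coefficients and the initial value, provided that no mode of the initial value vanishes. Other results on fractional orders in the presence of unknown data are in [13, 2]. These papers allow variable coefficients in space, which we do not. On the other hand, our unknown law in time is an arbitrary function, so neither the poles nor the asymptotic expansion of the transformed data have a known form. We know of no earlier theorem which determines a general kernel and an unknown initial state from boundary data without an input.

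Several ideas below come from elsewhere. Using two outputs to remove an unknown common input is the principle of blind channel identification [21]. There the unknown enters as a common factor in two products, whereas here it is a common inner function in two compositions. Common inner factors of entire and meromorphic functions are studied in [6, 5]. The translation of data on $(0,T)$ into exponentially small errors comes from the local Borg–Marchenko theorem [18] and was applied to (1.1) in [3]. Removing such errors by a Phragmén–Lindelöf argument in a slightly reduced half-plane is a device used by Il'yashenko [9]. The main new step is the rigidity statement in Theorem 7.

## 3 The measurements and the results

We let the slab evolve under (1.4) and record on $(0,T)$:

1. the outgoing flux at $x=0$;
2. the outgoing flux at $x=\pi$.

These are defined for every $\xi\in L^2(0,\pi)$ in Section 4. Two pairs $(N,\xi)$ and $(M,\eta)$ are *indistinguishable on $(0,T)$* if they give the same two records. We call $\xi$ *asymmetric* if $\xi(\pi-\cdot)$ is neither $\xi$ nor $-\xi$.

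**Theorem 2.** *Let $T>0$, let $N$ be singular and let $M$ be admissible. Let $\xi$ and $\eta$ be Hölder continuous on $[0,\pi]$, each of them nonzero at one end at least, and let $\xi$ be asymmetric. If $(N,\xi)$ and $(M,\eta)$ are indistinguishable on $(0,T)$, then $\xi=\eta$ and $N=M$ a.e. on $(0,T)$.*

The hypothesis on the ends describes a quench: at $t=0$ the sample is put in contact with a bath at a different temperature. It holds for the ramp of [4] and for small Hölder perturbations of it. Asymmetry can be checked on the data, because it fails exactly when the two records are equal or opposite (Section 4.1). The records do not depend on the values of $N$ after time $T$.

To describe general temperatures, extend $\xi$ as an odd $2\pi$-periodic function and write

$$\xi(x)=\sum_{n\ge1}\xi_n\sin nx,\qquad S(\xi)=\{n:\xi_n\neq0\}.$$

Thus $\xi$ is asymmetric exactly when $S(\xi)$ contains both odd and even numbers. We call $S(\xi)$ *lacunary* if the ratios of its consecutive elements are bounded below by a number larger than 1. We say that $\xi$ is of *power type* if

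$$\xi(x)=c\,x^{p-1}+O(x^{p-1+\sigma})\quad(x\to0^+),\qquad c\ne0,\quad p>\tfrac12,\quad\sigma>0. \tag{3.1}$$

**Theorem 3.** *Let $\xi,\eta\in L^2(0,\pi)$, with $\xi$ asymmetric and $S(\xi)$ infinite. Assume one of the following:*

- **a)** *$T=+\infty$;*
- **b)** *$N$ and $M$ are completely monotone, and each of $\hat N$, $\hat M$ is asymptotic as $\lambda\to+\infty$ to some $\alpha\lambda^{-\gamma}$ with $\alpha>0$, $0<\gamma<1$ (this includes all kernels (1.3));*
- **c)** *$N$ and $M$ are singular, and $\xi$ and $\eta$ are of power type.*

*Then $(N,\xi)$ and $(M,\eta)$ are indistinguishable on $(0,T)$ if and only if there are rational numbers $A>0$ and $B$ such that:*

- **(i)** *$n\mapsto m=\sqrt{An^2-B}$ is a parity preserving bijection of $S(\xi)$ onto $S(\eta)$, and $m\eta_m=An\xi_n$;*
- **(ii)** *$N=AM+B\,(1*N*M)$ a.e. on $(0,T)$, where $*$ is convolution in time.*

*If $B\ne0$, then $S(\xi)$ is lacunary.*

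When $B=0$ these conditions give

$$\eta(x)=\rho\,\xi(\rho x),\qquad M=\rho^{-2}N\ \text{ on }(0,T), \tag{3.2}$$

where $\rho=\sqrt A$ is a quotient of odd integers. If moreover $\xi_1\eta_1\ne0$, then $\rho=1$, as one sees from the least elements of $S(\xi)$ and $S(\eta)$. So, under a), b) or c), an asymmetric nonnegative temperature with nonlacunary $S(\xi)$ is identified among nonnegative temperatures, together with the kernel. Section 5 shows that $B\neq0$ does occur and that sine polynomials must be excluded.

The next result shows that Theorem 2 needs both records, the asymmetry and the singularity.

**Theorem 4.** *Let $T<+\infty$ and let $\xi$ be Hölder continuous with $\xi(0)\neq0$.*

1. *Let $N$ have the form (1.3). There are a singular kernel $M$, different from $N$ on $(0,T)$, and a Hölder continuous $\eta$ with $\eta(0)\ne0$, such that $(N,\xi)$ and $(M,\eta)$ give the same record at $x=0$. If $\xi$ is not asymmetric, they can be chosen so that both records agree.*
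2. *Let $N$ be bounded and $T\sqrt{N(0)}<\pi$. There is a Hölder continuous $\eta$ with $\eta(0)\neq0$ such that $(N,\xi)$ and $(N/4,\eta)$ are indistinguishable on $(0,T)$.*

Our results concern uniqueness. We obtain neither a stability estimate nor a linear algorithm like that of [4]. We also leave open whether Theorem 3 holds for finite $T$ when both the singular kernels and the $L^2$ temperatures are arbitrary.

## 4 The solution and the flux

The solution of (1.1), (1.4) is $\theta(x,t)=\sum\xi_nz_n(t)\sin nx$, where

$$z_n'=-n^2N*z_n,\qquad z_n(0)=1.$$

Since $N$ is of positive type, multiplying by $z_n$ and integrating gives $|z_n|\le1$ (see [4, 17]). By (1.2), the amounts of heat which have left through the two ends by time $t$ are

$$Q_0(t)=\sum_{n\ge1}\frac{\xi_n}{n}\bigl(1-z_n(t)\bigr),\qquad Q_\pi(t)=\sum_{n\ge1}(-1)^{n+1}\frac{\xi_n}{n}\bigl(1-z_n(t)\bigr).$$

These series converge uniformly, so $Q_0$ and $Q_\pi$ are bounded and continuous and vanish at $t=0$. The fluxes are their distributional derivatives. Equality of records therefore means equality of $Q_0$ and $Q_\pi$ on $(0,T)$.

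Put

$$\zeta_N(\lambda)=\frac{\lambda}{\hat N(\lambda)},\qquad \kappa_N=\sqrt{\zeta_N}.$$

On $\Pi_0$ the function $\zeta_N$ omits $(-\infty,0]$, and we take $\operatorname{Re}\kappa_N>0$. As $\lambda\to+\infty$ we have $\hat N\to0$, and Remark 1 gives

$$\kappa_N\to+\infty,\qquad\kappa_N=O(\lambda),\qquad \kappa_N=o(\lambda)\ \text{ if $N$ is singular}. \tag{4.1}$$

To $\xi$ we attach two functions meromorphic in $\mathbb C$:

$$F_\xi(\zeta)=\sum_{n\text{ odd}}\frac{n\xi_n}{\zeta+n^2},\qquad G_\xi(\zeta)=\sum_{n\text{ even}}\frac{n\xi_n}{\zeta+n^2}.$$

Their sum and difference are Laplace transforms in $x$ of the periodic extension:

$$f_\xi(\kappa):=(F_\xi+G_\xi)(\kappa^2)=\int_0^\infty e^{-\kappa x}\xi(x)\,dx,$$

$$g_\xi(\kappa):=(F_\xi-G_\xi)(\kappa^2)=\int_0^\infty e^{-\kappa x}\xi(\pi-x)\,dx.$$

These two functions and their derivatives are bounded for $\operatorname{Re}\kappa\ge1$. If (3.1) holds, then

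$$f_\xi(\kappa)=c\,\Gamma(p)\kappa^{-p}+O\bigl((\operatorname{Re}\kappa)^{-p-\sigma}\bigr),\qquad\operatorname{Re}\kappa\ge1. \tag{4.2}$$

From $\hat z_n=1/(\lambda+n^2\hat N)$ we obtain

$$\lambda\hat Q_0(\lambda)=f_\xi(\kappa_N(\lambda)),\qquad \lambda\hat Q_\pi(\lambda)=g_\xi(\kappa_N(\lambda)). \tag{4.3}$$

Thus the temperature defines a curve $(F_\xi,G_\xi)$, and the kernel only chooses a parameter on a piece of it. We shall show that this piece determines the parameter $\zeta$ up to an affine map.

### 4.1 The flux on a finite interval

We write $a\approx b$ if $a(\lambda)-b(\lambda)=O(e^{-\tau\lambda})$ as $\lambda\to+\infty$ along the real axis, for every $\tau<T$. This relation is preserved under multiplication by polynomially bounded functions. The following lemma is classical.

**Lemma 5.**

1. *If $D$ is bounded and holomorphic in a right half-plane and $D(s)=O(e^{-ks})$ as $s\to+\infty$ for every $k$, then $D\equiv0$.*
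2. *If $e^{-\beta t}h\in L^1(0,+\infty)$ for some $\beta>0$, then $h=0$ a.e. on $(0,T)$ if and only if $\hat h\approx0$.*

**Proof.** Suppose that $|D|\le C$ for $\operatorname{Re}s\ge\beta$ and that $e^{ks}D(s)$ is bounded on $[\beta,+\infty)$. The Phragmén–Lindelöf principle, applied in the two quadrants and then in the half-plane, gives $|D(s)|\le Ce^{-k(\operatorname{Re}s-\beta)}$. Letting $k\to\infty$ proves 1. The same bound for $D=\hat h$, with the Paley–Wiener theorem applied to $\hat h(\lambda)/\lambda$, proves the "if" part of 2. The converse is immediate. ∎

By (4.3), $(N,\xi)$ and $(M,\eta)$ are indistinguishable on $(0,T)$ exactly when

$$f_\xi(\kappa_N)\approx f_\eta(\kappa_M),\qquad g_\xi(\kappa_N)\approx g_\eta(\kappa_M). \tag{4.4}$$

We also have

$$N\text{ singular and }Q_0=0\text{ on }(0,T)\quad\Longrightarrow\quad\xi=0. \tag{4.5}$$

Indeed, $f_\xi(\kappa_N)\approx0$ and $\kappa_N=o(\lambda)$ show that $f_\xi$ decays faster than every exponential, so Lemma 5 applies. Now $Q_0\pm Q_\pi$ is the function $Q_0$ of the temperature $\xi\pm\xi(\pi-\cdot)$. So for singular $N$ the records are equal or opposite exactly when $\xi$ is not asymmetric.

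**Remark 6.** We use $Q_0$ and $Q_\pi$ because, contrary to the theorem in the Appendix of [4], the flux of an $L^2$ temperature need not be square integrable. Take $\hat N=\lambda^{-\gamma}$ with $0<\gamma<1$, and $\xi=(\pi-x)^{p-1}$ with $p=1/(1+\gamma)$. Then (4.3) gives $\lambda\hat Q_\pi\sim\Gamma(p)\lambda^{-1/2}$. But $Q_\pi'\in L^2(0,T)$ would give $Q_\pi=o(t^{1/2})$ and hence $\lambda\hat Q_\pi=o(\lambda^{-1/2})$. The algorithm of [4] involves only the ramp, to which this objection does not apply.

### 4.2 The identification

We need two facts, both proved in the Appendix.

**Theorem 7.** *Let $\xi,\eta\in L^2(0,\pi)$, with $\xi$ asymmetric and $S(\xi)$ infinite. Let $\varphi$ and $\psi$ be nonconstant holomorphic functions on a connected open set, with*

$$F_\xi\circ\varphi=F_\eta\circ\psi,\qquad G_\xi\circ\varphi=G_\eta\circ\psi.$$

*Then $\psi=A\varphi+B$ for some constants $A\ne0$ and $B$.*

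For $0<b<1$ and $R\geq1$, let $\Omega(b,R)=\{w:\ |w|>R,\ \operatorname{Re}w>|w|^b\}$. This set is connected and shrinks as $b$ or $R$ increases.

**Lemma 8.** *Let (3.1) hold with $c>0$, and let $0<P\le p$. On some $\Omega(b,R)$ there is a holomorphic function $\chi_\xi$ such that*

$$f_\xi(\chi_\xi(w))=w^{-P},\qquad\operatorname{Re}\chi_\xi(w)>1,\qquad|\chi_\xi(w)|\le C|w|.$$

*It is real for real $w$ and tends to $+\infty$ as $w\to+\infty$.*

**Proof of Theorem 3.** Comparing poles and residues shows that (i) is equivalent to

$$F_\xi(\zeta)\equiv F_\eta(A\zeta+B),\qquad G_\xi(\zeta)\equiv G_\eta(A\zeta+B). \tag{4.6}$$

If (4.6) holds with complex $A$ and $B$, then $An^2-B$ is the square of a positive integer for infinitely many $n$. So $A$ and $B$ are automatically rational, and $A>0$.

By Lemma 5, (ii) is equivalent to $\hat N\approx A\hat M+B\hat N\hat M/\lambda$. Since $1\le\lambda/(\hat N\hat M)\le C\lambda^3$ for large $\lambda$, this is equivalent to

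$$\zeta_M\approx A\zeta_N+B. \tag{4.7}$$

The derivatives $F_\eta'$ and $G_\eta'$ are bounded on $[0,+\infty)$. Hence (4.6) and (4.7) imply (4.4), which proves sufficiency. Conversely, assume (4.4). We prove (4.6) and (4.7) in each of the three cases.

*Case a).* The transforms (4.3) of the two pairs agree on $\Pi_0$. Theorem 7 with $\varphi=\zeta_N$ and $\psi=\zeta_M$ gives $\zeta_M=A\zeta_N+B$. Then (4.6) follows by analytic continuation.

*Case b).* We show that $Q_0$ and $Q_\pi$ are analytic for $t>0$, which reduces this case to a).

By Bernstein's theorem, $\hat N(\lambda)=\int_{[0,\infty)}(\lambda+s)^{-1}d\nu(s)$ with $\nu\geq0$. So $\hat N$ is holomorphic for $|\arg\lambda|<3\pi/4$ and satisfies $|\hat N(\lambda)|\le C\hat N(|\lambda|)$ there. By Vitali's theorem, $r^\gamma\hat N(r\lambda)\to\alpha\lambda^{-\gamma}$ locally uniformly in this sector as $r\to+\infty$.

Choose $\delta\in(0,\pi/4)$ with $(1+\gamma)(\pi/2+\delta)<\pi$. For large $\beta$, the values of $\zeta_N$ on the sector $|\arg(\lambda-\beta)|<\pi/2+\delta$ have arguments bounded away from $\pm\pi$. Thus $|\zeta_N+n^2|\ge n^2/C$ there. By (4.3), $(\lambda-\beta)\hat Q_0$ and $(\lambda-\beta)\hat Q_\pi$ extend to bounded holomorphic functions on that sector. A Laplace transform with this property is the transform of a function holomorphic for $|\arg t|<\delta$ [1, Theorem 2.6.1]. The same argument applies to $(M,\eta)$.

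*Case c).* Let $p_\xi$ and $p_\eta$ be the exponents in (3.1), and let $P=\min(p_\xi,p_\eta)$. By (4.1) and (4.2), $f_\xi(\kappa_N)$ and $f_\eta(\kappa_M)$ tend to zero, but their moduli stay above some negative power of $\lambda$. So (4.4) forces the two constants $c$ to have the same sign. Changing the sign of both temperatures if necessary, we take them positive. For large real $\lambda$ put

$$w_N=f_\xi(\kappa_N)^{-1/P},\qquad w_M=f_\eta(\kappa_M)^{-1/P}.$$

Then $w_N\approx w_M$, and both tend to $+\infty$. If $P=p_\xi$ then $w_N=O(\kappa_N)$, and if $P=p_\eta$ then $w_M=O(\kappa_M)$. In either case

$$w_N=o(\lambda). \tag{4.8}$$

This is the only use of singularity. When $p_\xi=p_\eta$, it is enough that $N$ be singular.

Take $\chi_\xi$ and $\chi_\eta$ from Lemma 8 on a common domain $\Omega=\Omega(b,R)$. Every large real $\kappa$ equals $\chi_\xi(w)$ for some real $w$, and necessarily $w=f_\xi(\kappa)^{-1/P}$. Hence $\chi_\xi(w_N)=\kappa_N$, and likewise $\chi_\eta(w_M)=\kappa_M$. Cauchy's estimate on the discs of centre $w$ and radius $w/2$ shows that $\chi_\eta'$ is bounded for large real $w$. Therefore

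$$\chi_\xi(w_N)=\kappa_N,\qquad\chi_\eta(w_N)\approx\kappa_M. \tag{4.9}$$

We now use the second record. The function

$$D(w)=g_\xi(\chi_\xi(w))-g_\eta(\chi_\eta(w))$$

is bounded and holomorphic on $\Omega$, and $D(w_N)\approx0$ by (4.4) and (4.9). Since $w_N$ is continuous and tends to $+\infty$, (4.8) gives $D(w)=O(e^{-kw})$ on the real axis for every $k$.

Fix $b'\in(b,1)$. On $\Pi_0$ we have $\operatorname{Re}(s+s^{b'})\ge\cos(b'\pi/2)|s|^{b'}$. So $s\mapsto s+s^{b'}$ maps some right half-plane into $\Omega$. Lemma 5, applied to $D(s+s^{b'})$, gives $D\equiv0$.

We have obtained the exact identities $f_\xi\circ\chi_\xi=f_\eta\circ\chi_\eta$ and $g_\xi\circ\chi_\xi=g_\eta\circ\chi_\eta$. Theorem 7 with $\varphi=\chi_\xi^2$ and $\psi=\chi_\eta^2$ gives $\chi_\eta^2=A\chi_\xi^2+B$, and (4.6) follows. Evaluating at $w_N$ and using (4.9) gives (4.7).

*Lacunarity.* Let $B\neq0$, and let $n<n'$ be elements of $S(\xi)$ with images $m$ and $m'$. Then

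$$(m'n-mn')(m'n+mn')=B(n'^2-n^2)\ne0.$$

The first factor is a nonzero integer. For large $n$ the second is at least $\sqrt A\,nn'$. Hence $n'/n-n/n'\ge\sqrt A/|B|$, and $S(\xi)$ is lacunary. ∎

**Proof of Theorem 2.** After reflecting the slab if necessary, we have $\xi(0)\neq0$. As $\kappa\to+\infty$,

$$\kappa f_\xi(\kappa)\to\xi(0),\qquad\kappa g_\xi(\kappa)\to\xi(\pi), \tag{4.10}$$

and the same holds for $\eta$. Thus $|f_\xi(\kappa_N)|\ge1/(C\lambda)$ and $g_\xi(\kappa_N)/f_\xi(\kappa_N)$ is bounded for large $\lambda$. By (4.4), $g_\eta(\kappa_M)/f_\eta(\kappa_M)$ is bounded too. This excludes $\eta(0)=0\ne\eta(\pi)$, so $\eta(0)\ne0$.

Both temperatures are therefore of power type with $p=1$, and $S(\xi)$ is infinite because $\xi(0)\ne0$. By case c) and the observation after (4.8), conditions (i) and (ii) hold.

Suppose that $B\ne0$, so that $S(\xi)$ is lacunary. In

$$\kappa f_\xi(\kappa)=\sum_{n\in S(\xi)}\xi_n\frac{n\kappa}{n^2+\kappa^2}$$

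the weights are at most $\min(n/\kappa,\kappa/n)$. Their sum is thus bounded, and each tends to zero as $\kappa\to+\infty$. Since $\xi_n\to0$, we get $\kappa f_\xi(\kappa)\to0$, contradicting (4.10).

So $B=0$ and (3.2) holds. The first jump of the periodic extension of $\xi$ on $(0,+\infty)$ is at $\pi$ or $2\pi$, and the same is true for $\eta$. Hence $\rho\in\{\frac12,1,2\}$. As $\rho$ is a quotient of odd integers, $\rho=1$. ∎

## 5 The counterexamples

**Proof of Theorem 4.** *Part 1.* For the kernels (1.3) we have $|\arg\hat N|\le\vartheta$ on $\Pi_0$ for some $\vartheta<\pi/2$. Hence $\kappa_N(\Pi_0)$ lies in a sector $\Sigma=\{|\arg\kappa|<\vartheta'\}$ with $\vartheta'<\pi/2$. Also $|\kappa_N|\ge|\lambda|^{1/2}/C$ for $\operatorname{Re}\lambda\ge1$.

Fix a real $\omega\in C_c^\infty(0,\pi)$, $\omega\ne0$, and put $\eta=\xi+\epsilon\omega$ with $0<\epsilon\le1$. For $\kappa\in\Sigma$ consider the equation

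$$f_\eta(\kappa+y)=f_\xi(\kappa),\qquad|y|\le1.$$

By (4.2) and Cauchy's estimate,

$$f_\xi(\kappa+y)-f_\xi(\kappa)=-\xi(0)\kappa^{-2}y\,(1+o(1))$$

uniformly as $\kappa\to\infty$ in $\Sigma$. Moreover $f_\omega(\kappa+y)$ decays exponentially in $|\kappa|$. By Rouché's theorem there is exactly one solution $y(\kappa)$ for $|\kappa|>R$. It is holomorphic, real for real $\kappa$, and satisfies $|y(\kappa)|\le C\epsilon e^{-\delta|\kappa|}$. The constants $R$, $C$ and $\delta>0$ do not depend on $\epsilon$.

For a large $\beta$, also independent of $\epsilon$, the function

$$K(\lambda)=\bigl(1+y(\kappa_N)/\kappa_N\bigr)^{-2}-1$$

is holomorphic and $O(\epsilon|\lambda|^{-2})$ for $\operatorname{Re}\lambda\ge\beta$. So $K=\hat k$ for a real function $k$ with $|k(t)|\le C\epsilon e^{\beta t}$. Let $k_T$ equal $k$ on $(0,T)$ and zero afterwards, and set

$$M=N+N*k_T.$$

For small $\epsilon$ we have $\|k_T\|_{L^1}<\cos\vartheta$. Then $\hat M=\hat N(1+\hat k_T)$ has positive real part, so $M$ is admissible and singular.

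Since $\hat k_T\approx K$, we have $\kappa_M\approx\kappa_N+y(\kappa_N)$ and hence $f_\eta(\kappa_M)\approx f_\xi(\kappa_N)$. The records at $x=0$ therefore agree. If $M=N$ on $(0,T)$, then (4.5) applied to $\eta-\xi$ gives $\omega=0$, which is false.

If $\xi(\pi-\cdot)=\pm\xi$, choose $\omega$ with the same symmetry. Then $Q_\pi=\pm Q_0$ for both pairs, and both records agree.

*Part 2.* Let $\ell=T\sqrt{N(0)}<\pi$. Choose a Hölder continuous $\eta$ such that

$$\eta(x)=2\xi(2x),\qquad\eta(\pi-x)=2\xi(\pi-2x)\qquad(0\le x\le\ell/2).$$

Then $f_\eta(2\kappa)-f_\xi(\kappa)$ and $g_\eta(2\kappa)-g_\xi(\kappa)$ are $O(e^{-\ell\kappa})$. For $M=N/4$ we have $\kappa_M=2\kappa_N$, and Remark 1 gives $\ell\kappa_N\ge T\lambda$. So (4.4) holds. ∎

For the last two examples let $N$ be any admissible kernel. Given $b>0$, let $z$ solve $z'=-bN*z$, $z(0)=1$, and put $N_b=N-b\,N*N*z$. Then $|z|\leq1$ and $1/\hat N_b=1/\hat N+b/\lambda$. So $N_b$ is admissible, it is singular if $N$ is, and $\zeta_{N_b}=\zeta_N+b$.

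**Remark 9 (the case $B\ne0$ occurs).** The Fibonacci and Lucas numbers of odd index give the pairs

$$(n,m)=(1,1),\ (2,4),\ (5,11),\ (13,29),\ (34,76),\dots$$

They solve $m^2=5n^2-4$, so $m$ and $n$ have the same parity. Summing over these pairs, put

$$\xi=\sum e^{-n}\sin nx,\qquad\eta=\sum\frac{5n}{m}e^{-n}\sin mx,\qquad M=\tfrac15N_{4/5}.$$

Then (4.6) holds with $A=5$ and $B=4$, and $\zeta_M=5\zeta_N+4$. So the two pairs give the same fluxes for all time. Both temperatures are real analytic. They are also positive on $(0,\pi)$, since $|\sin nx|\le n\sin x$ and $e^{-1}>2e^{-2}+\sum_{n\ge5}ne^{-n}$.

**Remark 10 (sine polynomials).** Let

$$W_\xi=\frac{(\zeta+4)(\zeta+16)}{(\zeta+1)(\zeta+9)},\qquad W_\eta=\frac{\zeta+16}{\zeta+1},\qquad\psi=\frac{3\zeta^2+28\zeta+16}{2\zeta+11},$$

so that $W_\xi=W_\eta\circ\psi$. The formulas $F=W-1$ and $G=1-1/W$ define sine polynomials with $S(\xi)=\{1,2,3,4\}$ and $S(\eta)=\{1,4\}$.

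The zeros of $\psi$ are negative and lie on opposite sides of $-11/2$. Hence $1/\psi=\sum_{i=1}^2c_i/(\zeta+b_i)$ with $b_i,c_i>0$. The admissible kernel $M=c_1N_{b_1}+c_2N_{b_2}$ satisfies $\zeta_M=\psi(\zeta_N)$. The two pairs give the same fluxes for all time, although (i) fails.

## 6 Appendix: justification of Theorem 7 and Lemma 8

**Proof of Theorem 7.** Write $F=F_\xi$ and $G=G_\xi$. Both are nonconstant because $\xi$ is asymmetric. By the hypothesis, $F_\eta$ and $G_\eta$ are then nonconstant as well. The proof rests on the fact that the poles of $F$ come from odd squares and those of $G$ from even squares.

*Step 1: $F$ and $G$ are algebraically independent.* Assume that $S(\xi)$ contains infinitely many odd numbers; otherwise exchange the roles of $F$ and $G$. For $|y|=\frac12$ and integers $k,n\ge1$,

$$|k^2-(n+y)^2|=|k+n+y|\,|k-n-y|\ge k\,\frac{1+|k-n|}4.$$

So on this circle the functions $F_n(y)=F(-(n+y)^2)$ and $G_n(y)=G(-(n+y)^2)$ have modulus at most

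$$\epsilon_n=4\sum_{k\ge1}\frac{|\xi_k|}{1+|k-n|}.$$

This is a convolution of two $\ell^2$ sequences, so $\epsilon_n\to0$.

Let $n\in S(\xi)$ be odd. In the disc $|y|\le\frac12$ the function $G_n$ is holomorphic, so $|G_n|\le\epsilon_n$ there, while $F_n$ has exactly one pole. Fix $w\ne0$. Once $\epsilon_n<|w|$, the argument principle gives a point $y_n$ of the disc with $F_n(y_n)=w$.

Suppose that $\mathcal P(u,v)$ is a nonzero polynomial of least degree with $\mathcal P(F,G)\equiv0$. Then $\mathcal P(w,G_n(y_n))=0$, and in the limit $\mathcal P(w,0)=0$ for every $w\neq0$. So $v$ divides $\mathcal P$. Since $G\not\equiv0$, the polynomial $\mathcal P/v$ also annihilates $(F,G)$, contradicting minimality.

*Step 2: the Riemann surface of the curve.* We recall a construction of Weierstrass [20, Ch. I]. A *function element* is a pair $(u(t),v(t))$ of nonconstant meromorphic germs at $t=0$ which together define a map injective near $0$. Pairs which differ by an invertible holomorphic change of $t$ are identified. The function elements form a Hausdorff complex curve $\mathcal E$, with $t$ as local coordinate, on which $u$ and $v$ are meromorphic functions.

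Any pair $(\Phi,\Psi)$ of nonconstant meromorphic functions on a plane domain defines a holomorphic map $h$ into $\mathcal E$ with $\Phi=u\circ h$ and $\Psi=v\circ h$. Indeed, near a given point choose a coordinate $s$ in which $\Phi=\text{const}+s^k$ or $\Phi=s^{-k}$. Let $d$ be the greatest common divisor of $k$ and the exponents occurring in the Laurent series of $\Psi$. Then $(\Phi,\Psi)$ is an injective function of $t=s^d$ near $0$, and this is the required element.

Away from a discrete set, this element is simply the germ which expresses $\Psi$ as a function of $\Phi$. Hence, by continuity, the map attached to $(\Phi\circ\varphi,\Psi\circ\varphi)$ is $h\circ\varphi$.

Let $h_\xi,h_\eta:\mathbb C\to\mathcal E$ be the maps attached to $(F_\xi,G_\xi)$ and $(F_\eta,G_\eta)$. The hypothesis gives

$$h_\xi\circ\varphi=h_\eta\circ\psi. \tag{6.1}$$

So both maps take values in the same component $\mathcal S$ of $\mathcal E$. Any two meromorphic functions on a compact Riemann surface are algebraically dependent, so $\mathcal S$ is not compact by Step 1. Since $h_\xi$ is nonconstant, Liouville's theorem shows that the universal cover of $\mathcal S$ is not the disc. By the uniformization theorem [8, §27], a noncompact surface with this property is isomorphic to $\mathbb C$ or $\mathbb C\setminus\{0\}$. We identify $\mathcal S$ with one of these, so that $h_\xi$ and $h_\eta$ become entire functions.

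*Step 3: $h=h_\xi$ is a polynomial.* Let $a$ be the image under $h$ of a pole of $F$, and let $b$ be the image of a pole of $G$. Recall that $F=u\circ h$ and $G=v\circ h$, and that all poles of $F$ and $G$ are simple. It follows that:

- $u$ has a simple pole at $a$, with some residue $r\ne0$;
- every solution of $h(\zeta)=a$ is simple and has the form $-n^2$ with $n$ odd;
- every solution of $h(\zeta)=b$ is simple and has the form $-n^2$ with $n$ even.

In particular $a\neq b$. Let $h(-n^2)=a$, and put

$$H(y)=\frac{h(-(n+y)^2)-b}{a-b},\qquad|y|<1.$$

In this disc $n+y$ is an integer only for $y=0$. So $H$ never vanishes, and $H=1$ only at $y=0$. The square root of $H$ which equals $-1$ at the origin therefore omits both $0$ and $1$. Landau's theorem bounds the derivative at $0$ of a holomorphic function on the unit disc which omits $0$ and $1$ in terms of its value at $0$. Hence $|H'(0)|\le L$ for an absolute constant $L$.

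Now compute the residue of $F(-(n+y)^2)$ at $y=0$, once from the series and once from $F=u\circ h$:

$$-\frac{\xi_n}2=\frac{r}{(a-b)H'(0)}.$$

This gives $|\xi_n|\ge2|r|/(L|a-b|)$. Since $\xi_n\to0$, the value $a$ is taken only finitely many times. The same argument with $G$ applies to $b$. By Picard's great theorem, $h$ is a polynomial.

*Step 4: $h$ has degree one.* Let $d$ be the degree and $c$ the leading coefficient of $h$. Factoring $h-a$ and $h-b$ gives

$$\prod_{j=1}^d(\zeta+n_j^2)-\prod_{j=1}^d(\zeta+m_j^2)=\frac{b-a}{c},$$

with all $n_j$ odd and all $m_j$ even. Modulo 4 the left side is $(\zeta+1)^d-\zeta^d$. So $4$ divides $\binom dj$ for $1\le j\le d-1$, and hence divides the sum $2^d-2$ of these numbers. This forces $d=1$.

Steps 3 and 4 apply equally to $h_\eta$. Both maps are therefore affine, and (6.1) gives $\psi=A\varphi+B$. ∎

**Proof of Lemma 8.** Put $c_0=c\,\Gamma(p)$, and choose $b_0<1$ with $b_0(p+1+\sigma)>p+1$. Let $w\in\Omega(b_0,R_0)$ and $|\kappa-w|\le\frac12\operatorname{Re}w$. By (4.2),

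$$\frac{\kappa^pf_\xi(\kappa)}{c_0}=1+O\!\left(\frac{|w|^p}{(\operatorname{Re}w)^{p+\sigma}}\right)=1+o\!\left(\frac{\operatorname{Re}w}{|w|}\right),$$

uniformly as $|w|\to\infty$. So for large $R_0$ the function

$$\phi(\kappa)=\kappa\left(\frac{\kappa^pf_\xi(\kappa)}{c_0}\right)^{-1/p},$$

defined with principal powers, is holomorphic on this disc and satisfies $\phi(\kappa)=\kappa+o(\operatorname{Re}w)$.

By Rouché's theorem, the equation $\phi(\kappa)=w$ has exactly one solution $\chi_0(w)$ in the disc, and this solution is simple. It satisfies

$$\chi_0(w)=w+o(\operatorname{Re}w),\qquad f_\xi(\chi_0(w))=c_0w^{-p}.$$

By uniqueness and the implicit function theorem, $\chi_0$ is holomorphic and is real for real $w$.

Finally, fix $b\in(b_0,1)$. For large $R$, the map $w\mapsto c_0^{1/p}w^{P/p}$ sends $\Omega(b,R)$ into $\Omega(b_0,R_0)$. For $P=p$ this follows from $b>b_0$. For $P<p$ it holds because the image lies in a sector of half-angle less than $\pi/2$. The function

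$$\chi_\xi(w)=\chi_0\bigl(c_0^{1/p}w^{P/p}\bigr)$$

has all the required properties. ∎
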